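# Stable low-rank approximation to a correlation matrix: the price of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest correlation matrix of rank at most $n$ does not depend continuously on the data. We determine how accurate a continuous method can be when it may return rank $m$, where $2\le n<m<N$ and $N$ is the order of the matrix. In the Frobenius norm, the best worst-case ratio of its error to the optimal rank-$n$ error lies between $\frac1{10}$ and $2$ times $\sqrt{nm}/(m-n)$. The constant $2$ is asymptotically exact as $n$ and $m-n$ tend to infinity. In particular, among ranks below $N$, the threshold at which a continuous method can always match the optimal rank-$n$ error is $(3+2\sqrt2)n+O(1)$. The upper bound is achieved with one spectral decomposition and a sequence of plane rotations. A second method has an error ratio of the same order and a Lipschitz constant $O(m/(m-n))$, independent of $N$. This order is optimal among maps that fix the correlation matrices of rank at most $n$.

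*Keywords:* Low-rank approximation; Correlation matrix; Stable calibration; Continuous selection; Lipschitz constant; Fixed point theorem

## 1. Introduction

An interest-rate model driven by $n$ random factors can reproduce only instantaneous correlation matrices of rank at most $n$. An estimated correlation matrix $C$ of order $N$ is therefore replaced by a solution of

$$E_n(C)=\min\{\|C-X\|_F:\ X\succeq0,\ X_{ii}=1,\ \operatorname{rank}X\le n\}.\tag{1}$$

The replacement is repeated whenever the estimate is updated, or perturbed to compute a sensitivity. A method for this task should thus be accurate, and its output should change little when $C$ changes little.

Accuracy has received most of the attention. Rebonato [14] parameterized the feasible set by angles. Zhang and Wu [15] introduced a Lagrange multiplier method, which gives a global minimizer when the $n$th and $(n+1)$st eigenvalues of a diagonally shifted matrix are distinct. Majorization [13], Riemannian optimization [9] and penalty methods [7] followed.

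Zhang and Wu also met the stability problem. At a multiple eigenvalue the solution of their inner problem is not unique, and they gave an example in which it jumps. Recently Bisson, Loiseaux and Pennec [2] observed that, for $n=N-1$, no continuous map onto the feasible set fixes all feasible matrices. Conflicts between continuity and best approximation are familiar in nonlinear approximation theory [6,12], but we know of no quantitative result for (1).

We allow the method to use $m>n$ factors and require it to be continuous. Let $\kappa_N(n,m)$ be the best worst-case ratio of its error to $E_n(C)$. Our main result is that, for all $2\le n<m<N$,

$$\frac1{10}\,\frac{\sqrt{nm}}{m-n}\le\kappa_N(n,m)\le2\,\frac{\sqrt{nm}}{m-n}.\tag{2}$$

We also find the exact asymptotics as $n\to\infty$, provided that $m-n\to\infty$ or $N/m\to\infty$. For instance, $\kappa_N(n,n+1)\sim n$ when $n\to\infty$ and $N/n\to\infty$. The lower bound applies to every continuous method, whatever its cost, and it persists when all the correlations are close to one. We then show that the best Lipschitz constant of a rank-$m$ method that fixes the correlation matrices of rank at most $n$ has order $m/(m-n)$. Doubling the number of factors therefore gives accuracy and stability with absolute constants, and no spectral gap is needed.

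The diagonal constraint changes the order of the answer. Without it, one can lower all eigenvalues by the $(m+1)$st and cut them off at zero, as in the shrinkage step of [8]. That map is continuous and has ratio at most $\sqrt{(m+1)/(m+1-n)}$, which is $O(\sqrt n)$ even for $m=n$. With the constraint, the ratio is infinite for $m=n$ and of order $n$ for $m=n+1$.

Section 2 gives the financial background and the definitions. Section 3 constructs a continuous method, and Section 4 proves the matching lower bound. Section 5 treats Lipschitz stability, and Section 6 concludes.

*Notation.* $\mathscr C$ is the set of correlation matrices of order $N$, and $\mathscr C_n$ is the subset of rank at most $n$. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_N$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $|x|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^T$. The relation $x\lesssim y$ means $x\le cy$ with an absolute constant $c$. Throughout,

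$$p=m-n,\qquad \nu=\lfloor(p+1)^2/4\rfloor .$$

## 2. Background of the stability problem

In the market model [3] with $m$ factors, the random part of the relative increment of the $i$th forward rate is $s_i\,y_i^T dW$. Here $W$ is an $m$-dimensional Brownian motion, $s_i$ is fixed by caplet prices, and $y_i$ is a unit vector of loadings. The law of the rates depends on the loadings only through $X=(y_i^Ty_j)\in\mathscr C_m$.

A calibration method is thus a map $\Phi:\mathscr C\to\mathscr C_m$. We say that $\Phi$ has *ratio* $K$ if

$$\|C-\Phi(C)\|_F\le K\,E_n(C)\quad\text{for all }C.\tag{3}$$

A map with a finite ratio fixes every matrix of $\mathscr C_n$. We define $\kappa_N(n,m)$ as the infimum of the ratios of continuous maps $\mathscr C\to\mathscr C_m$. An exact solver of (1) has ratio one, but it is not continuous.

**Example.** Let $N=3$ and $n=2$, and let all off-diagonal entries of $C$ equal $c\in[\frac12,1)$. Raising $C_{12}=C_{21}$ to $1$ gives a matrix of $\mathscr C_2$, so $E_2(C)^2\le2(1-c)^2$. The only permutation-invariant matrices of $\mathscr C_2$ have all off-diagonal entries $1$ or all $-\frac12$, and both are farther away. Hence (1) has two different solutions $X_1,X_2$. For $0<s\le1$, the matrix $X_i$ is the only solution for the data $(1-s)C+sX_i$. Every exact solver is therefore discontinuous at $C$.

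The next proposition explains why we allow extra factors, and why we ask for continuity of $X$ rather than of the loadings. Part (a) is the observation of [2], extended to all orders. For $S\succeq0$ with diagonal entries at most one, put

$$C[S]=S+ff^T,\qquad f_i=\sqrt{1-S_{ii}}.\tag{4}$$

This is a correlation matrix of rank at most $\operatorname{rank}S+1$, and it depends continuously on $S$.

**Proposition 2.1.** (a) *If $1\le n<N$, no continuous map $\mathscr C\to\mathscr C_n$ fixes all matrices of $\mathscr C_n$.*

(b) *If $m<N$, no continuous map $Y:\mathscr C_2\to\mathbb R^{N\times m}$ satisfies $Y(C)Y(C)^T=C$ for all $C\in\mathscr C_2$.*

**Proof.** (a) Extend a correlation matrix of order $n+1$ to order $N$ by repeating its last variable, apply the map, and take the leading block of order $n+1$. This retracts the convex body of correlation matrices of order $n+1$ onto its boundary, contrary to Brouwer's theorem.

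(b) The map $z\mapsto Y(C[zz^T])^Tz$ from the unit sphere of $\mathbb R^N$ to $\mathbb R^m$ is continuous and odd. Its squared norm is $z^TC[zz^T]z\ge1$. By the Borsuk–Ulam theorem, such a map exists only if $m\ge N$. □

## 3. Continuous constrained low-rank approximation

We need a lower bound for $E_n(C)$. The Lagrange function of [15] supplies one when all multipliers are taken equal.

**Lemma 3.1.** *Let $T=\sum_{j>n}\lambda_j$. Then $E_n(C)^2\ge\sum_{j>n}\lambda_j^2+T^2/n$.*

**Proof.** Let $X\in\mathscr C_n$ and $d=T/n$. Since $\operatorname{tr}(C-X)=0$, the Eckart–Young theorem gives

$$\|C-X\|_F^2=\|C+dI-X\|_F^2-Nd^2\ge\sum_{j>n}(\lambda_j+d)^2-Nd^2=\sum_{j>n}\lambda_j^2+\frac{T^2}n.\qquad\square$$

For $C=\sum_j\lambda_ju_ju_j^T$ and a threshold $\theta\ge0$, write $C=B_\theta(C)+R_\theta(C)$ with

$$B_\theta(C)=\sum_j(\lambda_j-\theta)_+u_ju_j^T,\qquad R_\theta(C)=\sum_j\min(\lambda_j,\theta)\,u_ju_j^T.\tag{5}$$

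Both parts are positive semi-definite and continuous in $(C,\theta)$. We shall keep $B_\theta$ and replace $R_\theta$ by a matrix of low rank with the same diagonal. For a given rank and trace, the Frobenius norm is smallest for a multiple of a projection.

Projections with a prescribed diagonal are classically built by plane rotations [5]. The point of the next lemma is that this can be done continuously.

**Lemma 3.2.** *Let $q\ge1$ be an integer and $0<c<1$. On the set of $\pi\in[0,c]^N$ with $\sum_i\pi_i=q$ there is a continuous map $Z(\pi)\in\mathbb R^{N\times q}$ such that $Z^TZ=I_q$ and the $i$th row of $Z$ has squared norm $\pi_i$.*

**Proof.** Let $s_i=\pi_1+\dots+\pi_i$, with $s_0=0$, and let $\mu_{il}$ be the length of $[s_{i-1},s_i]\cap[l-1,l]$. Start with the vectors $z_1=\dots=z_N=0$ and $w_l=e_l$, $1\le l\le q$, in $\mathbb R^q$. Run through the pairs $(i,l)$ in lexicographic order. If $\mu_{il}=0$, do nothing. Otherwise replace $(z_i,w_l)$ by

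$$(z_i\cos\phi+w_l\sin\phi,\ -z_i\sin\phi+w_l\cos\phi),\qquad\sin^2\phi=\frac{\mu_{il}}{|w_l|^2-|z_i|^2},$$

with $\sin\phi,\cos\phi\ge0$. These steps preserve the identity $\sum_iz_iz_i^T+\sum_lw_lw_l^T=I_q$.

We show by induction that each step is well defined and moves the squared length $\mu_{il}$ from $w_l$ to $z_i$. When $\mu_{il}>0$ there are two cases.

- If $s_{i-1}\ge l-1$, then before the step $z_i=0$ and $|w_l|^2=l-s_{i-1}\ge\mu_{il}$.
- If $s_{i-1}<l-1$, no earlier rotation has involved $w_l$. Hence $w_l=e_l$ and $z_i\perp e_l$. Also $|z_i|^2+\mu_{il}\le\pi_i\le c$.

In both cases $\phi$ exists and $z_i\perp w_l$, which gives the claim. In both cases the total squared displacement is

$$2(1-\cos\phi)(|z_i|^2+|w_l|^2)\le2\sin^2\phi\,(|z_i|^2+|w_l|^2)\le\frac{4\mu_{il}}{1-c}.$$

So the result of each step is continuous in $\pi$: by its formula where $\mu_{il}>0$, and by this estimate where $\mu_{il}=0$. At the end $w_l=0$ and $|z_i|^2=\pi_i$. Take the $z_i^T$ as the rows of $Z$. □

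At most $N+q-1$ rotations are performed. For $1\le n<m<N$, set

$$a=\lceil(p+1)/2\rceil,\qquad q=\lfloor(p+1)/2\rfloor,\qquad k=n+a.\tag{6}$$

Then $aq=\nu$, $k+q=m+1$ and $1\le q<k\le m$.

**Algorithm.**

1. Compute the spectral decomposition of $C$. Put $\theta=\lambda_k$, $B=B_\theta(C)$ and $R=R_\theta(C)$.
2. Put $\rho=\operatorname{diag}(R)$ and $t=\operatorname{tr}R$. If $t=0$, return $\Phi(C)=C$.
3. Otherwise compute $Z=Z(q\rho/t)$ and return $\Phi(C)=B+(t/q)ZZ^T$.

**Theorem 3.1.** *For $1\le n<m<N$, the algorithm defines a continuous map $\Phi:\mathscr C\to\mathscr C_m$, and*

$$\|C-\Phi(C)\|_F^2\le\frac{n(m+1)}{\nu}\,E_n(C)^2.$$

**Proof.** We have $0\le\rho_i\le\theta$ and $t\ge k\theta$, so Lemma 3.2 applies with $c=q/k$. The matrix $F=(t/q)ZZ^T$ is positive semi-definite, with diagonal $\rho$, rank $q$ and norm $t/\sqrt q$. Since $\operatorname{rank}B\le k-1$, we get $\Phi(C)\in\mathscr C_m$. Continuity follows from Lemma 3.2 where $t>0$, and from $\|F\|_F=t/\sqrt q$ where $t=0$.

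Let $s=\sum_{j>k}\lambda_j$. Then $t=k\theta+s$ and $\|R\|_F^2\le\theta t$. As $\langle R,F\rangle\ge0$,

$$\|C-\Phi(C)\|_F^2\le\theta t+\frac{t^2}q=\frac{k(k+q)\theta^2+(2k+q)\theta s+s^2}{q}.$$

Lemma 3.1 gives $E_n(C)^2\ge a\theta^2+(a\theta+s)^2/n$, and hence

$$\frac{n(k+q)}{aq}E_n(C)^2\ge\frac{k(k+q)\theta^2+2(k+q)\theta s+(k+q)s^2/a}{q}.$$

The second right-hand side dominates the first term by term. □

**Remark.** With one extra factor the method is simply

$$\Phi(C)=B+gg^T,\qquad B=B_{\lambda_{n+1}}(C),\quad g_i=\sqrt{1-B_{ii}},$$

and it has ratio $\sqrt{n(n+2)}$.

## 4. Analysis for the optimality

We now bound the ratio of an arbitrary continuous method from below. A fixed point argument will produce a matrix $S$ whose whole range is annihilated by the output for the data $C[S]$. The unit diagonal then forces the lost variance into few directions, which makes the error large.

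We have no control over the spectrum of $S$, so we first need an upper bound for the optimal error that holds for every $S$. Put

$$\gamma_2=\gamma_3=\frac16,\qquad\gamma_n=\frac{(n-1)(n-3)}n\quad(n\ge4).$$

The construction below, a random projection followed by normalization, is the usual rounding procedure for rank constraints; see [4]. We need a mean square estimate that remains accurate when only one dimension is removed.

**Lemma 4.1.** *Let $S\succeq0$ have rank $r\ge n\ge2$. There is $S'\succeq0$ with the same diagonal and rank at most $n-1$ such that*

$$\|S-S'\|_F^2\le\frac{r-n+1}{\gamma_n\,r}\,(\operatorname{tr}S)^2.$$

**Proof.** Write $S_{ij}=s_is_j\,x_i^Tx_j$ with $s_i=\sqrt{S_{ii}}$ and unit vectors $x_i\in\mathbb R^r$. If $n\le3$, take $S'=ss^T$. Then $\|S-S'\|_F^2\le2(\operatorname{tr}S)^2$, which suffices because $r\le3(r-n+1)$.

Let $n\ge4$, and let $Q$ be the orthogonal projection onto a uniformly random subspace of dimension $n-1$. Put $S'_{ij}=s_is_j\cos\angle(Qx_i,Qx_j)$. Since $(n-3)(r-1)\ge\gamma_nr$, it is enough to prove that, for unit vectors $x$ and $y$,

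$$\mathbb E\,\big(\cos\angle(Qx,Qy)-\cos\angle(x,y)\big)^2\le\frac{r-n+1}{(n-3)(r-1)}.\tag{7}$$

We may assume that $x$ and $y$ lie in the plane spanned by $e_1,e_2$. Almost surely, the restriction of $Q$ to this plane has singular values $\sigma_1\ge\sigma_2>0$. Put $\beta=(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)$. In the bases of singular vectors, and in complex notation, the restriction sends $e^{\mathrm i\alpha}$ to a positive multiple of $e^{\mathrm i\alpha}(1+\beta e^{-2\mathrm i\alpha})$. It therefore turns the direction $\alpha$ through the angle

$$\omega(\alpha)=\sum_{j\ge1}\frac{(-\beta)^j}{j}\sin2j\alpha .$$

If $\alpha_x,\alpha_y$ are the directions of $x,y$, the cosine changes by at most $|\omega(\alpha_x)-\omega(\alpha_y)|$.

By the invariance of the law of $Q$, we may rotate $x$ and $y$ together through an independent uniform angle. Given $Q$, each of $\alpha_x,\alpha_y$ is then uniform. The conditional mean square change is at most four times the mean of $\omega^2$, that is,

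$$2\sum_{j\ge1}\frac{\beta^{2j}}{j^2}\le\frac{2\beta^2}{1-\beta^2}=\frac{\sigma_1^2+\sigma_2^2}{2\sigma_1\sigma_2}-1.\tag{8}$$

Let $\xi=|Qe_1|^2$, and let $\zeta$ be the squared length of the projection of $e_2$ onto $\operatorname{range}(Q)\cap e_1^\perp$. Then $\sigma_1^2\sigma_2^2=\xi\zeta$ and $\sigma_1^2+\sigma_2^2=|Qe_1|^2+|Qe_2|^2$. Given $\xi$, the subspace $\operatorname{range}(Q)\cap e_1^\perp$ is uniform among the subspaces of $e_1^\perp$ of dimension $n-2$. So $\xi$ and $\zeta$ are independent beta variables, with parameters $(\frac{n-1}2,\frac{r-n+1}2)$ and $(\frac{n-2}2,\frac{r-n+1}2)$. By the symmetry between $e_1$ and $e_2$,

$$\mathbb E\,\frac{\sigma_1^2+\sigma_2^2}{2\sigma_1\sigma_2}=\mathbb E\,\xi^{1/2}\;\mathbb E\,\zeta^{-1/2}
=\frac{\Gamma(\frac n2)\Gamma(\frac r2)}{\Gamma(\frac{n-1}2)\Gamma(\frac{r+1}2)}\cdot\frac{\Gamma(\frac{n-3}2)\Gamma(\frac{r-1}2)}{\Gamma(\frac{n-2}2)\Gamma(\frac{r-2}2)}
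=\frac{(n-2)(r-2)}{(n-3)(r-1)}.$$

Together with (8), this gives (7). □

We use Kakutani's theorem [11] in the following form. If a set-valued map of a nonempty compact convex subset of a Euclidean space into itself has a closed graph and nonempty convex values, then some point belongs to its own image.

**Theorem 4.1.** *Let $2\le n<m<N$, and let $\mathscr U$ be a neighbourhood of $J$ in $\mathscr C$. If $\Phi:\mathscr U\to\mathscr C_m$ is continuous and satisfies* (3) *on $\mathscr U$ with a finite $K$, then*

$$K^2\ge\frac{\gamma_n\,m}{\nu+2(p+1)m/N}.\tag{9}$$

**Proof.** Let $u=(e_{m+1}+\dots+e_N)/\sqrt{N-m}$ and $\mathscr L=\operatorname{span}(e_1,\dots,e_m,u)$. For $0<\delta<1$ define

$$\Omega=\{S\succeq0:\ \operatorname{range}(S)\subseteq\mathscr L,\ \operatorname{tr}S=\delta\}.$$

As $\delta\to0$, the matrices $C[S]$ of (4) tend to $J$ uniformly in $S\in\Omega$. We take $\delta$ so small that they all lie in $\mathscr U$.

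Assign to $S\in\Omega$ the set

$$\{\tilde S\in\Omega:\ \langle\tilde S,\Phi(C[S])\rangle=0\}.$$

This set is convex. It is nonempty, because $\dim\mathscr L=m+1$ and so $\mathscr L$ contains a nonzero null vector of $\Phi(C[S])$. The graph is closed because $\Phi$ is continuous. By Kakutani's theorem there is $S\in\Omega$ such that

$$\langle S,X\rangle=0,\qquad\text{where }C=C[S],\quad X=\Phi(C).$$

Let $P$ be the orthogonal projection onto the range of $S$, and let $r$ be its rank. Since $S$ and $X$ are positive semi-definite, $PX=0$. Consequently

$$\langle P,C-X\rangle=\langle P,C\rangle\ge\delta.\tag{10}$$

If $r<n$, then $C\in\mathscr C_n$ and $X=C$, contrary to (10). If $r=m+1$, then $Xe_1=0$, contrary to $X_{11}=1$. Thus $n\le r\le m$. With $S'$ from Lemma 4.1 we have $C[S']\in\mathscr C_n$ and $C-C[S']=S-S'$, so

$$E_n(C)^2\le\frac{r-n+1}{\gamma_nr}\,\delta^2.\tag{11}$$

Next we use the diagonal constraint. Let $D=\sum_{i\le m}e_ie_i^T$, so that $\langle D,C-X\rangle=0$. The projection onto $\mathscr L$ is $D+uu^T$. Hence $\langle P,D\rangle=r-\eta$ with $\eta=|Pu|^2$, and

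$$\Big\|P-\frac rmD\Big\|_F^2=\frac{r(m-r+2\eta)}m.$$

By (10), the Cauchy–Schwarz inequality, (3) and (11),

$$\delta^2\le\Big\langle P-\frac rmD,\ C-X\Big\rangle^2\le K^2\,\frac{(m-r+2\eta)(r-n+1)}{\gamma_nm}\,\delta^2.$$

The nonnegative integers $m-r$ and $r-n+1$ have sum $p+1$, so their product is at most $\nu$. Therefore

$$\gamma_nm\le K^2\big(\nu+2(p+1)\eta\big).\tag{12}$$

Finally let $\delta\to0$. Then $X\to\Phi(J)=J$, and so $NP\mathbf 1=P(J-X)\mathbf 1\to0$. The component of $u$ orthogonal to $\mathbf 1$ has squared length $m/N$. Hence $\limsup\eta\le m/N$, and (12) gives (9). □

Theorems 3.1 and 4.1 together give the main result.

**Theorem 4.2.** *For $2\le n<m<N$,*

$$\frac{\gamma_n\,m}{\nu+2(p+1)m/N}\le\kappa_N(n,m)^2\le\frac{n(m+1)}\nu.\tag{13}$$

*In particular, the following hold.*

(a) *The bounds* (2) *are valid.*

(b) *If $n\to\infty$, and $m-n\to\infty$ or $N/m\to\infty$, then $\kappa_N(n,m)\sim\sqrt{nm/\nu}$.*

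(c) *For $n\ge6$,*

$$\frac{2\sqrt{(n-5)m}}{m-(n-5)}\le\kappa_N(n,m)\le\frac{2\sqrt{nm}}{m-n}.$$

(d) *A continuous map $\mathscr C\to\mathscr C_m$ whose error never exceeds $E_n(C)$ exists if $m\ge(3+2\sqrt2)n$. No such map exists if $m<(3+2\sqrt2)(n-5)$.*

**Proof.** Only (a)–(d) need verification. From $4\nu\ge p(p+2)$ and $(m+1)p\le m(p+2)$ we get $n(m+1)/\nu\le4nm/p^2$. This gives the upper bounds in (a) and (c). The lower bound in (a) follows from $\gamma_n\ge n/18$, $p+1\le2\nu$ and $\nu\le p^2$.

For (b), note that $\gamma_n/n\to1$, and that $(p+1)/\nu$ is at most $2$ and tends to zero as $p\to\infty$. The lower bound in (c) follows from $\gamma_n\ge n-5$ and $\nu+2(p+1)\le(p+5)^2/4$.

For $0<x<m$, the inequality $2\sqrt{xm}\le m-x$ is equivalent to $m\ge(3+2\sqrt2)x$. Thus (d) follows from Theorem 3.1 and (c); its second assertion is empty for $n\le5$. □

## 5. Lipschitz stability

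To control sensitivities we need a bound on the change of the output that does not deteriorate with $N$. There are two difficulties. The loadings that restore the diagonal involve square roots of the residual variances, which can be small. Moreover, their directions must be rearranged as these variances change.

The first lemma removes the first difficulty. Let $g_\theta(C)$ be the vector of square roots of the diagonal entries of $R_\theta(C)$. The first inequality below and the use of two eigenbases are classical [1].

**Lemma 5.1.** *For $C,C'\in\mathscr C$ and $\theta>0$,*

$$\|B_\theta(C)-B_\theta(C')\|_F\le\|C-C'\|_F,\qquad|g_\theta(C)-g_\theta(C')|\le\frac{\|C-C'\|_F}{\sqrt\theta}.$$

**Proof.** We drop the index $\theta$ and mark the quantities belonging to $C'$ by primes. We have

$$u_j^T(B'-B)u_l'=\big((\lambda_l'-\theta)_+-(\lambda_j-\theta)_+\big)\,u_j^Tu_l'.\tag{14}$$

The modulus of this number is at most $|(\lambda_l'-\lambda_j)u_j^Tu_l'|=|u_j^T(C'-C)u_l'|$, which proves the first inequality. Put $r_j=\min(\lambda_j,\theta)$ and $r_l'=\min(\lambda'_l,\theta)$. The number (14) vanishes unless $r_j+r_l'\ge\theta$.

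Let $\rho,\rho'$ be the diagonals of $R,R'$. Since $C$ and $C'$ have the same diagonal, $\rho-\rho'=\operatorname{diag}(B'-B)$. Let $H$ be the diagonal matrix with entries $(\rho_i-\rho_i')/(\rho_i+\rho_i')$, where $0/0=0$. Then

$$\chi:=\sum_i\frac{(\rho_i-\rho_i')^2}{\rho_i+\rho_i'}=\langle H,B'-B\rangle,\qquad
\chi=\operatorname{tr}\big(H^2(R+R')\big)=\sum_{j,l}(r_j+r_l')(u_j^THu_l')^2.$$

Expand $\langle H,B'-B\rangle$ in the two eigenbases, and apply the Cauchy–Schwarz inequality over the pairs with $r_j+r_l'\ge\theta$. This gives $\chi\le\|C-C'\|_F\sqrt{\chi/\theta}$. Since $|g(C)-g(C')|^2\le\chi$, the second inequality follows. □

For the second difficulty, we place the variables on a line according to their cumulative residual variance. This idea comes from Harriman's construction of orbitals with a prescribed density [10]. We combine it with a localized kernel, so that shifting a group of variables mainly affects the entries near the ends of the group.

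For an integer $\ell\ge1$, define

$$h(x)=\Big|\frac1\ell\sum_{j=0}^{\ell-1}e^{\mathrm ijx}\Big|^2,\qquad\mathscr V=\{v\in\mathbb R^N:\ |v|\le1,\ 0\le v_i\le\ell^{-1/2}\}.$$

For $v\in\mathscr V$, put

$$x_i=v_1^2+\dots+v_i^2,\qquad G(v)_{ij}=v_iv_j\,h(x_j-x_i).$$

**Lemma 5.2.** *The matrix $G(v)$ is positive semi-definite, has diagonal $(v_i^2)$, and has rank at most $2\ell-1$. For $v,v'\in\mathscr V$,*

$$\|G(v)\|_F\lesssim\ell^{-1/2},\qquad\|G(v)-G(v')\|_F\lesssim\ell^{-1/2}|v-v'|.$$

**Proof.** The function $h$ is a nonnegative combination of $\cos jx$, $0\le j<\ell$, and $h(0)=1$. This gives the first three assertions.

For $0<|x|\le1$, any sum of consecutive terms $e^{\mathrm ijx}$ has modulus at most $4/|x|$. The sum $\sum_{j<\ell}je^{\mathrm ijx}$ is a sum of $\ell-1$ such sums. Combining these facts with the trivial bounds, we obtain

$$|h(x)|+\ell^{-1}|h'(x)|\lesssim(1+\ell|x|)^{-2}\qquad(|x|\le1).\tag{15}$$

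The indices $j$ for which $x_j$ lies in a given interval of length $1/\ell$ have total weight $\sum v_j^2\le2/\ell$. Hence, for every real $x$,

$$\sum_jv_j^2\,(1+\ell|x-x_j|)^{-3/2}\lesssim\ell^{-1}.\tag{16}$$

The bound for $\|G(v)\|_F$ follows from (15) and (16).

Since $\mathscr V$ is convex, it remains to bound the derivative of $G$ in a direction $y$. Its entries are

$$(y_iv_j+v_iy_j)\,h(x_j-x_i)+v_iv_j\,h'(x_j-x_i)(\dot x_j-\dot x_i),\qquad\dot x_i=2\sum_{b\le i}v_by_b.$$

By (15) and (16), the first terms form a matrix of squared norm $\lesssim|y|^2/\ell$. For $i<j$, the Cauchy–Schwarz inequality gives

$$(\dot x_j-\dot x_i)^2\le4(x_j-x_i)\sum_{i<b\le j}y_b^2.$$

By (15), the second terms therefore form a matrix of squared norm

$$\lesssim\ell\sum_by_b^2\sum_{i<b\le j}\frac{v_i^2v_j^2}{(1+\ell(x_j-x_i))^3}
\le\ell\sum_by_b^2\Big(\sum_j\frac{v_j^2}{(1+\ell|x_b-x_j|)^{3/2}}\Big)^2\lesssim\frac{|y|^2}\ell.$$

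The middle inequality uses $x_i\le x_b\le x_j$, and the last uses (16). □

We can now define the second method. Take $a,q,k$ from (6) and $\ell=\lceil q/2\rceil$. Then $p/2\le a\le m$, $p/4\le\ell\le m$ and $k\ge m/2$. With $T=\sum_{j>n}\lambda_j$, set

$$\theta=\max\Big\{\frac1a\sum_{j=n+1}^{k}\lambda_j,\ \frac Tm\Big\},\qquad v=\frac{g_\theta(C)}{\sqrt{2m\theta}},\qquad\Psi(C)=B_\theta(C)+2m\theta\,G(v).\tag{17}$$

When $\theta=0$ we take $v=0$, so that $\Psi(C)=C$.

**Theorem 5.1.** *Let $2\le n<m<N$. Then $\Psi$ maps $\mathscr C$ into $\mathscr C_m$, and for all $C,C'\in\mathscr C$,*

$$\|C-\Psi(C)\|_F\lesssim\frac{\sqrt{nm}}{m-n}\,E_n(C),\qquad\|\Psi(C)-\Psi(C')\|_F\lesssim\frac m{m-n}\,\|C-C'\|_F.$$

*Conversely, if a map $\mathscr C\to\mathscr C_m$ fixes all matrices of $\mathscr C_n$ and has Lipschitz constant $L$, then $m/(m-n)\lesssim L$.*

**Proof.** We have $\operatorname{tr}R_\theta(C)\le n\theta+T\le2m\theta$, and the diagonal entries of $R_\theta(C)$ are at most $\theta$. Hence $v\in\mathscr V$. Since $\theta\ge\lambda_k$, the rank of $\Psi(C)$ is at most $(k-1)+(2\ell-1)\le m$. Lemma 5.2 now shows that $\Psi(C)\in\mathscr C_m$.

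*Accuracy.* By Lemma 5.2,

$$\|C-\Psi(C)\|_F^2\le\|R_\theta(C)\|_F^2+4m^2\theta^2\|G(v)\|_F^2\lesssim m\theta^2+\frac{m^2\theta^2}\ell\lesssim\frac{m^2\theta^2}p.$$

If the first term attains the maximum in (17), Lemma 3.1 gives $E_n(C)^2\ge a\theta^2+a^2\theta^2/n=ak\theta^2/n$. Otherwise it gives $E_n(C)^2\ge m^2\theta^2/n$. In both cases $\theta^2\le4nE_n(C)^2/(pm)$, and the first estimate follows.

*Stability.* Let $\varepsilon=\|C-C'\|_F$, and let $\theta',v'$ belong to $C'$. We may assume $\theta\le\theta'$ and $\theta'>0$. By the Hoffman–Wielandt inequality [1], the ordered vectors of eigenvalues are at distance at most $\varepsilon$. As $T=\operatorname{tr}C-\sum_{j\le n}\lambda_j$ and the traces agree,

$$\tau:=\theta'-\theta\le\max\{a^{-1/2},\sqrt n/m\}\,\varepsilon=\varepsilon/\sqrt a.$$

First keep $C$ fixed and raise the threshold from $\theta$ to $\theta'$. At most $m$ eigenvalues exceed $\theta$, so $B_\theta(C)$ changes by at most $\sqrt m\,\tau$. The entries of $g_\theta(C)$ are the row norms of $R_\theta(C)^{1/2}$, so this vector changes by at most

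$$\|R_{\theta'}(C)^{1/2}-R_\theta(C)^{1/2}\|_F\le\sqrt m\,(\sqrt{\theta'}-\sqrt\theta)\le\sqrt m\,\tau/\sqrt{\theta'}.$$

Then pass from $C$ to $C'$ at the threshold $\theta'$. Lemma 5.1 yields

$$\|B_\theta(C)-B_{\theta'}(C')\|_F\le\sqrt m\,\tau+\varepsilon,\qquad|g_\theta(C)-g_{\theta'}(C')|\le\frac{\sqrt m\,\tau+\varepsilon}{\sqrt{\theta'}}.$$

From the identity

$$\sqrt{2m\theta'}\,(v-v')=g_\theta(C)-g_{\theta'}(C')+\sqrt{2m}\,(\sqrt{\theta'}-\sqrt\theta)\,v$$

and $|v|\le1$, we obtain

$$2m\theta'|v-v'|\le\sqrt{2m}\,(3\sqrt m\,\tau+\varepsilon)\lesssim m\varepsilon/\sqrt a.$$

By Lemma 5.2,

$$\begin{aligned}\|\Psi(C)-\Psi(C')\|_F&\le\sqrt m\,\tau+\varepsilon+2m\tau\|G(v)\|_F+2m\theta'\|G(v)-G(v')\|_F\\&\lesssim\frac{m\,\varepsilon}{\sqrt{a\ell}}\lesssim\frac mp\,\varepsilon.\end{aligned}$$

*Converse.* Let $\Phi$ be a map as in the statement, and let $X$ solve (1). Since $\Phi(X)=X$,

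$$\|C-\Phi(C)\|_F\le\|C-X\|_F+\|\Phi(X)-\Phi(C)\|_F\le(1+L)E_n(C).$$

Also $L\ge1$, because $\Phi$ fixes more than one point. Hence $2L\ge\kappa_N(n,m)$. If $m\le2n$, the claim follows from (2). If $m>2n$, then $m/(m-n)<2\le2L$. □

**Remark.** The two constructions use only that the data are positive semi-definite and have a common diagonal. Let $W$ be a positive diagonal matrix. Applying them to $W^{1/2}CW^{1/2}$ and scaling back gives the same upper bounds in the weighted norm $\|W^{1/2}AW^{1/2}\|_F$ considered in [15].

## 6. Conclusion

For $2\le n<m<N$, the best worst-case error of a continuous rank-$m$ calibration, relative to the optimal rank-$n$ error, has order $\sqrt{nm}/(m-n)$. The algorithm of Section 3 attains the exact leading constant in the regimes of Theorem 4.2(b). The map of Section 5 attains the optimal orders of the error ratio and of the Lipschitz constant together. Each needs a single spectral decomposition and no outer iteration.

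These are worst-case statements, and they do not exclude better behaviour on a restricted family of data. The exact value of $\kappa_N(n,m)$ for fixed $n$, and the sharp absolute constant in the Lipschitz bound, remain open.
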